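\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Off}{\operatorname{off}}
\newcommand{\smax}{\operatorname{smax}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Oracle complexity of convex optimisation with\\ block Jacobi preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Preconditioning by an approximate Hessian can remove the Lipschitz constant of the gradient from a convergence rate, usually at the price of a power of the Lipschitz constant of the Hessian. This paper determines the price when the approximation is block diagonal. We consider unconstrained convex problems whose Hessian is everywhere within $\sigma$ of its block-diagonal part in operator norm, with blocks of size $b$ and a minimiser within distance $R$. If there are infinitely many blocks, every randomised method needs $\Omega(N)$ oracle calls to reach accuracy $\eps$, where $N=b(1+\sqrt{\sigma R^2/\eps})$. This holds even if the method receives exact derivatives of all orders and the normalised smoothness constants are polynomial in $N$. Conversely, $N$ exact gradients suffice up to polylogarithmic factors. The upper bound does not involve the dimension or either Lipschitz constant, and the norm of the gradient enters only logarithmically. For diagonal approximations and unbiased stochastic gradients of variance $\sigma_g^2$, the complexity is $1+\sqrt{\sigma R^2/\eps}+\sigma_g^2R^2/\eps^2$, up to the same factors.
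\end{abstract}

\section{Introduction}

Jacobi's preconditioning, which keeps only the diagonal or the diagonal blocks of a matrix, comes from the solution of linear systems; see \cite{benzi} for that part of its history. For a general convex problem
\begin{equation}\label{eq:problem}
    \min_{x\in E} f(x),
\end{equation}
it leads to iterations
\begin{equation*}
    x_{t+1}\gets x_t-\alpha_tP_t^{-1}g_t,
\end{equation*}
where $g_t$ estimates the gradient and $P_t$ is assembled from block-diagonal estimates of the Hessian. Motivated by Jacobi's and Hutchinson's estimates, Pasechnyuk, Gasnikov and Tak\'a\v{c} \cite{source} analyse such iterations in a Hilbert space under an additive condition: the estimate may be biased, but its mean square error in operator norm is at most $\sigma_H^2$. Their convex rate \cite[Theorem~2]{source} contains no Lipschitz constant $L$ of the gradient. It contains instead powers of a bound $B$ on the gradients and of the Lipschitz constant $M$ of the Hessian, and they leave the improvement of the dependency on $B$ to future work. We ask how far any method can reduce these dependencies when the estimate is block diagonal.

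For unstructured estimates, a power of $M$ is unavoidable. With exact gradients and initial distance $R$, the complexity is of order
\begin{equation}\label{eq:general}
    \sqrt{\sigma_HR^2/\eps}+(MR^3/\eps)^{2/7};
\end{equation}
see \cite{ass,agafonov} for lower bounds, \cite{chen} for an optimal method, and \cite{agafonov,agafonov26} for stochastic gradients. The guarantees of \cite{liu,doikov} for low-rank estimates on non-quadratic functions also require a regular Hessian. Composite and sliding methods \cite{nesterov,sliding} tolerate an irregular separable term, but they need a splitting of $f$ with separate access to its parts, and a splitting need not exist in our setting. Upper bounds of the form ``size of the difficult part times an accelerated rate'' are known when there is a single small block \cite{gladin}, and when $f$ has few smooth pieces \cite{apex}. Here every block may be badly conditioned. The classical lower bounds \cite{ny}, applied to one block and to a quadratic function, give only the sum $b+\sqrt{\sigma_HR^2/\eps}$ for blocks of size $b$, up to a logarithm.

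We show that the answer is the product of these two terms, up to logarithms. The lower bound places an obstacle that costs $\Omega(b)$ calls in every link of a chain, without strengthening the coupling between the blocks. The chain with flat links is in the style of \cite{ws}, and the analysis of one obstacle adapts the string guessing and random perturbation arguments of \cite{bgp}. The upper bound runs a cutting-plane method in all blocks at once and makes it tolerate the errors that the blocks cause in each other. It borrows accuracy certificates from \cite{nor} and multilevel debiasing of proximal points from \cite{asi}. Soft log-concave updates were used against corrupted answers in \cite{lps}.

\section{Theory}

Let $E$ be the Hilbert sum of finitely or countably many copies of $\R^b$, called blocks. We identify $E^*$ with $E$ and write $x_j\in\R^b$ for the $j$-th block of $x$. For a bounded operator $A$, let $\Off A$ be $A$ minus its block-diagonal part. The class $\mathcal{J}_b(\sigma,B,R)$ consists of convex $f\in C^2(E,\R)$ that have a minimiser $x^*$ with $\|x^*\|\le R$ and satisfy
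\begin{equation}\label{eq:class}
    \|\Off\nabla^2f(x)\|_{op}\le\sigma\quad\forall x\in E,
    \qquad\qquad
    \|\nabla f(x)\|\le B\quad\text{if }\|x\|\le15R.
\end{equation}

The first condition is the Hessian condition of \cite{source} for block-diagonal estimates. Indeed, if a random block-diagonal $H$ satisfies $\E\|H-\nabla^2f(x)\|_{op}^2\le\sigma_H^2$, then $\Off\nabla^2f(x)=\Off(\nabla^2f(x)-H)$ has norm at most $2\sigma_H$. Conversely, under \eqref{eq:class} the block-diagonal part of the Hessian is an estimate with $\sigma_H=\sigma$. Unlike \cite{source}, we measure $B$ and $R$ in the norm of $E$, so that they do not depend on the method. Methods know the blocks and the parameters of the class, and only oracle calls are counted. The letters $c$, $C$, $C_1$ denote positive absolute constants, and
\begin{equation*}
    N:=b\left(1+\sqrt{\sigma R^2/\eps}\right).
\end{equation*}

Firstly, let us state the lower bound. Its oracle returns the exact value and all derivatives of $f$ at the query point. It therefore covers every way of forming and averaging preconditioners from these data, together with any step sizes and any momentum.

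\begin{theorem}[Lower bound, exact derivatives of all orders]\label{th:lower}
Let $E$ have infinitely many blocks, and let $b\ge1$, $\sigma\ge0$, $R,\eps>0$ and $B\ge(2N)^C\eps/R$. For every randomised method making at most $cN$ oracle calls, there is $f\in\mathcal{J}_b(\sigma,B,R)\cap C^\infty$ on which its output $\hat x$ satisfies
\begin{equation*}
    \mathbb{P}\left[f(\hat x)-f(x^*)>\eps\right]\ge\frac12.
\end{equation*}
The gradient and the Hessian of this function are Lipschitz continuous on $E$, with $L\le(2N)^C\eps/R^2$ and $M\le(2N)^C\eps/R^3$.
\end{theorem}

By \eqref{eq:general} with $M=0$, the block size does not affect the worst case over quadratic functions once the diagonal blocks are supplied. Theorem~\ref{th:lower} shows that for general convex functions it multiplies the complexity, even if the guarantee is allowed to depend polylogarithmically on $B$, $L$ and $M$.

Secondly, let us show that this bound is nearly attained without any Hessian oracle. Each call now returns an independent unbiased estimate $g$ of $\nabla f(x)$ with $\E\|g-\nabla f(x)\|^2\le\sigma_g^2$. The method is an accelerated proximal point scheme whose subproblems are solved by repeating Algorithm~\ref{alg:round}. For an integer $\Lambda\ge2$, put
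\begin{equation*}
    c_0:=2^{-10},\qquad\zeta:=2^{-2\Lambda-4},\qquad q:=\lceil16b\ln(1/\zeta)\rceil.
\end{equation*}
Given pairs $(x^t,g^t)_{t=1}^q$ in $\R^b$, a centre $y\in\R^b$ and a radius $s\ge0$, a \emph{certificate} is a vector $\xi\in[0,16/q]^q$ with $\sum_t\xi_t=1$ and
\begin{equation}\label{eq:cert}
    \sum_{t=1}^q\xi_t\langle g^t,x^t-u\rangle\le c_0s\,(s+4\|u-y\|)\quad\forall u\in\R^b.
\end{equation}
The cap $16/q$ is needed because the coupling errors are small only in total over the blocks. Each block may receive a few very inaccurate answers, and no single answer should carry much weight.

\begin{algorithm}
\caption{One round of parallel soft cutting planes for a function $F$}\label{alg:round}
\begin{algorithmic}
\Require point $y\in E$, integer $\Lambda\ge2$
\Ensure point $\bar x\in E$
\State get an estimate $g^0$ of $\nabla F(y)$, declare the blocks with $g^0_j\ne0$ active, set $\bar x\gets y$
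\For{$k=1,\dots,\Lambda-1$}
    \State $s_{j,k}\gets2^{k-\Lambda}\|g_j^0\|/c_0$ for all $j$
    \State for active $j$, let $\pi_j$ be the uniform density on $\{u\in\R^b:\|u-y_j\|\le s_{j,k}\}$
    \For{$t=1,\dots,q$}
        \State $x^t_j\gets$ mean of $\pi_j$ for active $j$, and $x_j^t\gets y_j$ for other $j$
        \State get an estimate $g^t$ of $\nabla F(x^t)$
        \State for active $j$, multiply $\pi_j(u)$ by $\exp\bigl(-(1+\langle g_j^t,u-x_j^t\rangle/(c_0s_{j,k}^2))_+\bigr)$ and normalise
    \EndFor
    \For{active $j$ having a certificate $\xi$ for $(x_j^t,g_j^t)_t$, centre $y_j$ and radius $s_{j,k}$}
        \State $\bar x_j\gets\sum_t\xi_tx_j^t$, deactivate $j$
    \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound, gradients only]\label{th:upper}
Let $E$ have any number of blocks, and put
\begin{equation}\label{eq:Lambda}
    \Lambda:=\left\lceil C_1\ln\left(1+b+\frac{BR+\sigma R^2}{\eps}\right)\right\rceil.
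\end{equation}
There is a method that, for every $f\in\mathcal{J}_b(\sigma,B,R)$, uses at most
\begin{equation*}
    C\Lambda^6\left(N+\frac{b\,\sigma_g^2R^2}{\eps^2}\right)
\end{equation*}
stochastic gradients and returns $\hat x$ with $f(\hat x)-f(x^*)\le\eps$ with probability at least $2/3$. If $\sigma_g=0$, a deterministic method reaches this accuracy with at most $C\Lambda^4N$ gradients.
\end{theorem}

Together with the standard statistical lower bound, the two theorems give the following.

\begin{corollary}[Complexity with a Hessian oracle]\label{cor}
Under the conditions of Theorem~\ref{th:lower}, suppose that each call returns a stochastic gradient and either the exact Hessian or its block-diagonal part. The least number $T$ of calls that guarantees accuracy $\eps$ on $\mathcal{J}_b(\sigma,B,R)$ with probability $2/3$ satisfies
\begin{equation*}
    c\left(N+\frac{\sigma_g^2R^2}{\eps^2}\right)\le T\le C\Lambda^6\left(N+\frac{b\,\sigma_g^2R^2}{\eps^2}\right).
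\end{equation*}
\end{corollary}

These bounds match up to $O(\Lambda^6)$ for every $b$ when gradients are exact, and for every $\sigma_g$ when $b=1$. The latter case includes Jacobi's and Hutchinson's diagonal estimates.

\section{Practical example}

Let us illustrate the class with $b=1$, $E=\R^n$, $n\ge2$, and the function
\begin{equation*}
    f(x)=\sum_{i=1}^n\sqrt{(x_i-a_i)^2+\tau^2}+\frac12(1+\|x\|^2)\ln(1+\|x\|^2),
\end{equation*}
where $\|a\|\le1$ and $\tau>0$. Each $x_i^*$ lies between $0$ and $a_i$, so we can take $R=1$ and $B=O(\sqrt n)$. The Hessian is a diagonal matrix plus $2xx^\top/(1+\|x\|^2)$, so we can take $\sigma=2$. As $\tau\to0$, the curvature near $a$ grows like $\tau^{-1}$ and $M$ grows like $\tau^{-2}$, so \eqref{eq:general} diverges. Theorem~\ref{th:upper} gives $O(\eps^{-1/2}\ln^4(n/\eps))$ exact gradients for $\eps\le1$, uniformly in $\tau$.

This function is not the sum of a separable function and a function with globally Lipschitz gradient. For such a sum, $\partial_{11}f(te_2)-\partial_{11}f(0)$ would be bounded in $t$, whereas here it equals $\ln(1+t^2)$.

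\section{Discussion}

For unconstrained convex problems and block-diagonal estimates, the results describe how far the guarantee of \cite{source} can be improved:
\begin{enumerate}
    \item $M$ can be removed along with $L$, and the power of $B$ can be replaced by a power of its logarithm;
    \item any guarantee of this kind must multiply the accelerated term $\sqrt{\sigma_HR^2/\eps}$ by the block size, even if exact Hessians are available.
\end{enumerate}

Theorem~\ref{th:upper} concerns a different method from that of \cite{source}. It computes means of log-concave densities in dimension $b$, and we make no claim about its practical speed. We have not determined the right power of $\Lambda$, or whether the factor $b$ in the stochastic term is necessary. The lower bound is a high-dimensional one, and the complexity for a fixed number of blocks remains open.

\appendix
\section{Proofs}

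Fix a convex $\varphi\in C^\infty(\R)$ with $\varphi(u)=0$ for $u\le-1$, $\varphi(u)=u$ for $u\ge1$, and $\varphi''\le1$. Put $\varphi_\rho(u):=\rho\varphi(u/\rho)$. Then $\varphi_\rho(u)\ge u_+$, $0\le\varphi_\rho'\le1$ and $\varphi_\rho''\le1/\rho$.

Let us first define the obstacle placed in one block, which we call a \emph{gate}. Let $K\ge1$ be an integer, let $n:=b-1\ge256$, and put
\begin{equation*}
    \rho:=\frac1{120K},\qquad\mu:=\frac{\rho}{100Kn},\qquad\eta:=\frac{\mu}{n^2}.
\end{equation*}
Draw, all independently, uniform signs $s_1,\dots,s_n$ and exponential offsets $\vartheta_1,\dots,\vartheta_n$ of mean $\mu$. The gate is \emph{regular} if all $\vartheta_i\le\rho$. By Markov's inequality, this fails with probability at most $1/(100K)$.

Write $z=(t,y)\in\R\times\R^n$, $v:=s/\sqrt n$ and $\nu(y):=\sqrt{\|y\|^2+\rho^2}$. The progress made in the block is measured by the non-convex function $\chi$ given by
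\begin{gather*}
    a(y):=2\langle v,y\rangle-\nu(y),\qquad
    \kappa(y):=27\rho+\varphi_\rho(a(y)-2\rho),\\
    \chi(z):=t-\varphi_\rho(t-\kappa(y)).
\end{gather*}
The gate is open on the closed set $\Gamma:=\{z:a(y)\ge\rho\}$. Convexity is restored by the function $W$ given by
\begin{gather*}
    \ell_0(z):=\nu(y)-t-6\rho,\qquad
    \ell_i(z):=t-\sqrt n\,s_iy_i-5\rho-\vartheta_i\quad(1\le i\le n),\\
    \omega(z):=\smax(\ell_0(z),\dots,\ell_n(z))+\frac\rho2\|z\|^2,\qquad
    W(z):=\frac{20}{\rho^2}\varphi_\rho(\omega(z)).
\end{gather*}
Here $\smax(u):=\E\max_i(u_i+\eta Z_i)$, where the $Z_i$ are independent with a fixed $C^\infty$ density supported in $[0,1]$. This function is smooth, convex and non-decreasing, and it lies between $\max u$ and $\max u+\eta$. Locally it is unchanged by deleting the arguments with $u_i<\max u-\eta$.

\begin{lemma}[Geometry of a gate]\label{lem:geom}
A regular gate has the following properties.
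\begin{enumerate}
    \item[(a)] $W\ge0$, $\|\nabla\chi\|\le3$ and $\nabla^2W\pm\nabla^2\chi\succeq0$ everywhere.
    \item[(b)] There is $z^*$ with $\|z^*\|^2\le2$, $W(z^*)=0$ and $\chi(z^*)=1$.
    \item[(c)] If $\|z\|<\rho/\sqrt b$, then $W(z)=0$, $\chi(z)=t$ and $z\notin\Gamma$.
    \item[(d)] If $z\notin\Gamma$, then $\chi(z)\le27\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\omega(z)<2\rho$, so that all $\ell_i(z)<2\rho$. The case $i=0$ gives $\nu(y)<t+8\rho$, and averaging over $i\ge1$ gives $\langle v,y\rangle>t-8\rho$. Hence $a(y)>t-24\rho$ and $\kappa(y)>t+\rho$. We have shown that
\begin{equation}\label{eq:linear}
    \chi(z)=t\quad\text{on the open set }\{\omega<2\rho\}.
\end{equation}

Since $\|\nabla a\|\le3$ and $\|\nabla^2\nu\|_{op}\le1/\rho$, we have $\|\nabla\kappa\|\le3$ and $\|\nabla^2\kappa\|_{op}\le10/\rho$. It follows that $\|\nabla\chi\|\le3$ and $\|\nabla^2\chi\|_{op}\le20/\rho$. The function $W$ is convex, and $\nabla^2W\succeq(20/\rho)I$ on $\{\omega>\rho\}$. Together with \eqref{eq:linear}, this proves (a).

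At $z^*=(1,v)$, and at every $z$ with $\|z\|<\rho/\sqrt b$, all $\ell_i$ are at most $-4\rho$ and the squared norm is at most $2$. At these points $\omega\le-2\rho$, so $W=0$ and $\chi=t$. Also, $a(y)\le2\|y\|-\rho<\rho$ if $\|y\|<\rho$. This proves (b) and (c). Finally, $\chi\le\kappa$ everywhere and $\kappa=27\rho$ outside $\Gamma$, which proves (d).
\end{proof}

\begin{lemma}[Cost of opening a gate]\label{lem:gate}
Let a procedure, whose random seed is independent of the gate, make at most $m:=\lfloor n/256\rfloor$ adaptive queries in $\R^b$, receiving the values and all derivatives of $\chi$ and $W$. The probability that one of its queries lies in $\Gamma$ is at most $1/4$.
\end{lemma}
\begin{proof}
Consider the following ideal game. Initially the indices $1,\dots,n$ are undisclosed. At a query $z$, the undisclosed index $i$ with the largest $\ell_i(z)$ is disclosed together with $s_i$ and $\vartheta_i$, ties being broken by index. The answer is computed with $\kappa\equiv27\rho$ and with all undisclosed arguments deleted from $\smax$. It coincides with the true answer unless
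\begin{enumerate}
    \item[(i)] some index $i'$ that remains undisclosed has $\ell_{i'}(z)\ge\ell_i(z)-\eta$, or
    \item[(ii)] $z\in\Gamma$.
\end{enumerate}
It suffices to bound the probability that (i) or (ii) ever occurs in the ideal game. In that game, the queries are determined by the seed and the disclosures.

For (i), condition on the seed, on all signs, and on the disclosures up to and including the current one. This imposes only a separate lower bound on each undisclosed $\vartheta_{i'}$, and that bound implies $\ell_{i'}(z)\le\ell_i(z)$. By lack of memory, the excess of $\vartheta_{i'}$ over its bound is exponential with mean $\mu$. Event (i) for $i'$ requires this excess to be at most $\eta$. So the total probability of (i) is at most $mn\eta/\mu\le1/256$.

For (ii), condition instead on the seed and on all offsets, and reveal the signs only when needed. At a query, order the undisclosed indices by decreasing $\sqrt n|y_i|-\vartheta_i$, breaking ties by index. Inspect their signs in this order until $s_iy_i\le0$ or the list ends. An index after the stopping one cannot be the one to disclose, so the inspected signs determine the answer. Thus, given the past, the signs never inspected are independent and uniform.

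Every sign inspected for the first time stops the scan with probability at least $1/2$. The expected number of signs ever inspected is therefore at most $2m$, and this number exceeds $n/16$ with probability at most $1/8$. Consider a query made when at most $n/16$ signs have been inspected. These signs contribute at most $\|y\|/4$ to $\langle v,y\rangle$, while $z\in\Gamma$ requires $\langle v,y\rangle>\|y\|/2$. By Hoeffding's inequality, the other signs contribute more than $\|y\|/4$ with conditional probability at most $\mathrm{e}^{-n/32}$. As $m\,\mathrm{e}^{-n/32}\le1/(8\mathrm{e})$, the total probability is at most $1/256+1/8+1/(8\mathrm{e})<1/4$.
\end{proof}

The next three lemmas serve the upper bound, and their notation is independent of that of the gate.

\begin{lemma}[Existence of a certificate]\label{lem:cert}
Let $(x^t,g^t)_{t=1}^q$ be the pairs in one active block during one pass of the loop over $t$ in Algorithm~\ref{alg:round}, with centre $y$ and radius $s>0$. Suppose that $p\in\R^b$ and numbers $e_t$ satisfy $\langle g^t,x^t-p\rangle\ge-e_t^2/2$ for all $t$. Put
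\begin{equation}\label{eq:Delta}
    \Delta^2:=\frac1q\sum_{t=1}^q\left(\frac{8e_t^2}{c_0}+\left(\frac{32\zeta}{c_0}\right)^2\|g^t\|^2\right).
\end{equation}
If $s^2\ge4\|p-y\|^2+\Delta^2$, then a certificate exists.
\end{lemma}
\begin{proof}
Let $U$ be the ball with centre $y$ and radius $s$. Put $\gamma:=c_0s^2$ and $h_t(u):=(1+\langle g^t,u-x^t\rangle/\gamma)_+$, and let $V_t$ be the average of $\exp(-\sum_{i\le t}h_i)$ over $U$. The densities in the algorithm are log-concave. By Gr\"unbaum's inequality for such densities \cite[Lemma~5.12]{lv}, a closed half-space containing the mean has mass at least $1/\mathrm{e}$. So $h_t\ge1$ on a set of at least this mass, and
\begin{equation*}
    V_t/V_{t-1}\le1-\mathrm{e}^{-1}(1-\mathrm{e}^{-1})\le\mathrm{e}^{-1/4}.
\end{equation*}
Fix $u\in U$. The set $(1-\zeta)u+\zeta U\subseteq U$ has relative volume $\zeta^b$, and on it $h_t\le h_t(u)+2\zeta s\|g^t\|/\gamma$. Comparing with $V_q\le\mathrm{e}^{-q/4}$ gives
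\begin{equation*}
    \sum_th_t(u)\ge\frac q4-b\ln\frac1\zeta-\frac{2\zeta}{c_0s}\sum_t\|g^t\|\ge\frac q4-\frac q{16}-\frac q{16}=\frac q8,
\end{equation*}
where we used $\Delta\le s$. By the minimax theorem, there is $w\in[0,1]^q$ with
\begin{equation}\label{eq:minimax}
    \sum_tw_t\left(\gamma+\langle g^t,u-x^t\rangle\right)\ge q\gamma/8\quad\forall u\in U.
\end{equation}
The inequality $\Delta\le s$ also gives $\sum_te_t^2\le q\gamma/8$. Taking $u=p$ in \eqref{eq:minimax} then yields $\sum_tw_t\ge q/16$, so $\xi:=w/\sum_tw_t$ lies in $[0,16/q]^q$.

The affine function $\mathcal{A}(u):=\sum_t\xi_t\langle g^t,x^t-u\rangle$ is at most $\gamma$ on $U$ by \eqref{eq:minimax}, and $\mathcal{A}(p)\ge-(8/q)\sum_te_t^2\ge-\gamma$. Since $U$ contains the ball of radius $s/2$ around $p$, we get $\|\nabla\mathcal{A}\|\le4\gamma/s$. Together with $\mathcal{A}(y)\le\gamma$, this is \eqref{eq:cert}.
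\end{proof}

\begin{lemma}[Progress of one round]\label{lem:round}
Put $\theta:=c_0/\sqrt\Lambda$. Let $F\in C^2(E,\R)$ satisfy $\nabla^2F\succeq I$ and $\|\Off\nabla^2F\|_{op}\le\theta$, and let its minimiser $p$ satisfy $\|y-p\|\le r$. Suppose that, at each query $x$ with $\|x-p\|\le6r$, the estimate $g$ satisfies
\begin{equation}\label{eq:accurate}
    \|g-\nabla F(x)\|\le\theta r,\qquad\|g\|\le2^{\Lambda-11}r.
\end{equation}
Then Algorithm~\ref{alg:round} uses $O(b\Lambda^2)$ estimates and returns $\bar x$ with
\begin{equation*}
    \|\bar x-p\|\le r/2,\qquad F(\bar x)-F(p)\le r^2.
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Errors.} Let $\|x-p\|\le6r$, and let $D\succeq I$ be the block-diagonal part of $\int_0^1\nabla^2F(p+u(x-p))\,du$. The vector $e:=g-D(x-p)$ has norm at most $7\theta r$, and in every block
\begin{equation}\label{eq:key}
    \langle g_j,x_j-p_j\rangle\ge\frac12\|x_j-p_j\|^2-\frac12\|e_j\|^2.
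\end{equation}

Call the iterations over $k$ phases. Add a fictitious phase $\Lambda$, consisting of $q$ copies of $(y,g^0)$, with radii $s_{j,\Lambda}=\|g_j^0\|/c_0$. In this phase, uniform weights are a certificate in every block. A block \emph{finishes} in the phase in which it is deactivated, or in phase $\Lambda$ if there is no such phase. In both cases $\bar x_j=\sum_t\xi_{j,t}x_j^t$, where $\xi_j$ is its certificate in the finishing phase.

Let $d_j:=\|p_j-y_j\|$, and let $\Delta_{j,k}$ be \eqref{eq:Delta} for block $j$ in phase $k$, with $e_t=\|e_j^t\|$. If all queries of phase $k$ are within $5r$ of $y$, then
\begin{equation}\label{eq:budget}
    \sum_j\Delta_{j,k}^2\le\frac{392\theta^2r^2}{c_0}+4^{-\Lambda}r^2\le\frac{r^2}\Lambda.
\end{equation}
By Lemma~\ref{lem:cert}, a block that remains active after phase $k$ satisfies
\begin{equation}\label{eq:double}
    s_{j,k+1}^2=4s_{j,k}^2\le16d_j^2+4\Delta_{j,k}^2.
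\end{equation}
We have $\sum_js_{j,1}^2\le r^2$ by \eqref{eq:accurate}. By induction, \eqref{eq:budget} and \eqref{eq:double} show that the squared radii of the active blocks sum to at most $20r^2$ in each phase. So all queries are within $5r$ of $y$, and \eqref{eq:budget} holds for all $k\le\Lambda$.

\emph{Distance.} Let $s_j$ and $\Delta_j$ be the values in the finishing phase of block $j$. Then $\sum_j\Delta_j^2\le r^2$, and \eqref{eq:double} gives $\sum_js_j^2\le r^2+16r^2+4r^2=21r^2$. Applying \eqref{eq:cert} with $u=p_j$ and then \eqref{eq:key}, we obtain
\begin{gather}
    \sum_{j,t}\xi_{j,t}\langle g_j^t,x_j^t-p_j\rangle\le c_0\sum_j(3s_j^2+2d_j^2)\le65c_0r^2,\label{eq:gap}\\
    \sum_{j,t}\xi_{j,t}\|x_j^t-p_j\|^2\le130c_0r^2+2c_0\sum_j\Delta_j^2\le r^2/4.\label{eq:spread}
\end{gather}
Here the pairs of each block are taken from its finishing phase. Jensen's inequality gives $\|\bar x-p\|\le r/2$.

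\emph{Function value.} Different blocks use different weights, so we couple them by rejection sampling. For each phase $k$, draw independent uniform times $t_{k,1},t_{k,2},\ldots\in\{1,\dots,q\}$. A block $j$ finishing in phase $k$ accepts attempt $i$ with probability $q\xi_{j,t_{k,i}}/16$, using independent coins. Let $t_j$ be the first time it accepts, and put $X_j:=x_j^{t_j}$. The probability that its first acceptance is at attempt $i$ and has $t_j=t$ equals $(15/16)^{i-1}\xi_{j,t}/16$. Hence $\E X=\bar x$, and always $\|X-y\|\le\sqrt{21}\,r\le5r$.

Let $S_{k,i}$ be the set of blocks of phase $k$ that first accept at attempt $i$. On $S_{k,i}$, the point $X$ agrees with the query $(x,g)$ of that attempt, so $X-x$ is supported on the other blocks. Only the off-diagonal part of the Hessian links the two sets of blocks, and therefore
\begin{equation*}
    \|(\nabla F(X)-g)_{S_{k,i}}\|\le\theta\|X-x\|+\theta r\le11\theta r.
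\end{equation*}
By convexity,
\begin{equation}\label{eq:value}
    F(X)-F(p)\le\langle\nabla F(X),X-p\rangle\le\sum_j\langle g_j^{t_j},X_j-p_j\rangle+11\theta r\sum_{k,i}\|(X-p)_{S_{k,i}}\|.
\end{equation}
The first sum is absolutely integrable, as there are finitely many queries, and its expectation is bounded by \eqref{eq:gap}. Let $v_k^2$ be the contribution of phase $k$ to \eqref{eq:spread}. Then $\E\|(X-p)_{S_{k,i}}\|^2=(15/16)^{i-1}v_k^2/16$. So the last sum in \eqref{eq:value} has expectation at most $8\sum_kv_k\le4\sqrt\Lambda\,r$. Consequently,
\begin{equation*}
    F(\bar x)-F(p)\le\E F(X)-F(p)\le(65+44)c_0r^2\le r^2.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}[Accelerated method with errors, cf.~\cite{lan}]\label{lem:acc}
Let $\psi$ be convex with $\lambda$-Lipschitz gradient and a minimiser $x^*$ in $Q:=\{x:\|x\|\le R\}$. Put $a_k:=k/(4\lambda)$, $A_k:=\sum_{i\le k}a_i$, $x^0=z^0=0$, and
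\begin{equation*}
    w^k=\frac{A_{k-1}x^{k-1}+a_kz^{k-1}}{A_k},\quad
    z^k=\operatorname{proj}_Q\bigl(z^{k-1}-a_k(\nabla\psi(w^k)+\delta^k)\bigr),\quad
    x^k=\frac{A_{k-1}x^{k-1}+a_kz^k}{A_k}.
\end{equation*}
If, conditionally on the past, $\|\E\delta^k\|\le\beta$ and $\E\|\delta^k\|^2\le V^2$, then
\begin{equation*}
    \E\psi(x^K)-\psi(x^*)\le\frac{4\lambda R^2}{K^2}+2R\beta+\frac{KV^2}{4\lambda}.
\end{equation*}
\end{lemma}
\begin{proof}
Assume $\psi(x^*)=0$. Smoothness, convexity and $\lambda a_k^2\le A_k/2$ give
\begin{equation*}
    A_k\psi(x^k)-A_{k-1}\psi(x^{k-1})\le a_k\langle\nabla\psi(w^k),z^k-x^*\rangle+\frac14\|z^k-z^{k-1}\|^2.
\end{equation*}
By the projection inequality and Young's inequality, the right-hand side is at most
\begin{equation*}
    \frac12\|z^{k-1}-x^*\|^2-\frac12\|z^k-x^*\|^2+a_k\langle\delta^k,x^*-z^{k-1}\rangle+a_k^2\|\delta^k\|^2.
\end{equation*}
Sum over $k$, take expectations, and use $A_K\ge K^2/(8\lambda)$ and $\sum_ka_k^2\le a_KA_K$.
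\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower} via a chain of gates]
Put $K:=\max\{1,\lfloor\sqrt{\sigma R^2/\eps}/34\rfloor\}$. If $b\ge257$, draw $K$ independent gates $(\chi_k,W_k,\Gamma_k)$, and let $m$ be as in Lemma~\ref{lem:gate}. If $b\le256$, put $m:=1$ and use the trivial gates $\chi_k(z)=t$, $W_k=0$, $\Gamma_k=\{t\ge\rho\}$. These satisfy the conclusions of Lemma~\ref{lem:geom} and count as regular.

\emph{The function.} Gate $k$ acts on a block $j_k$, where the distinct indices $j_1,\dots,j_K$ are chosen below. Put $\delta:=1/(4K)=30\rho$ and $h(u):=\varphi_\delta(u-2\delta)$. Then $h(u)=0$ for $u\le\delta$, $h(u)\ge(u-2\delta)_+$, $0\le h'\le1$ and $h''\le4K$. With the convention that $\chi_0\equiv1$, define $f_0:=0$ and
\begin{equation*}
    f_k(x):=f_{k-1}(x)+h\bigl(\chi_{k-1}(x_{j_{k-1}})-\chi_k(x_{j_k})\bigr)+W_k(x_{j_k}).
\end{equation*}

Suppose that all gates are regular. Write $f_K=\Phi(\chi_1,\dots,\chi_K)+\sum_kW_k$, so that $0\preceq\nabla^2\Phi\preceq16KI$ and $|\partial_k\Phi|\le1$. The Jacobian $J$ of $(\chi_1,\dots,\chi_K)$ has orthogonal rows of norm at most $3$, and
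\begin{equation*}
    \nabla^2f_K=J^\top\nabla^2\Phi\,J+\bigoplus_k\left(\partial_k\Phi\,\nabla^2\chi_k+\nabla^2W_k\right).
\end{equation*}
The second term is block diagonal, and it is positive semidefinite by Lemma~\ref{lem:geom}(a). The first term and its block-diagonal part both lie between $0$ and $144KI$. Thus $f_K$ is convex and $\|\Off\nabla^2f_K\|_{op}\le144K$. If $K=1$, the off-diagonal part is zero.

By Lemma~\ref{lem:geom}(b), the minimum of $f_K$ is zero and is attained at a point of norm at most $\sqrt{2K}$. By Lemma~\ref{lem:geom}(d),
\begin{equation}\label{eq:closed}
    x_{j_K}\notin\Gamma_K\quad\Longrightarrow\quad f_K(x)\ge1-27\rho-2K\delta>1/4.
\end{equation}

Every factor in the second and third derivatives of $f_K$ is bounded by a polynomial in $bK$, except for $\nabla\omega$, which grows linearly in $z$. This factor occurs only where $|\omega|\le\rho$. There $\|z\|^2\le14$, because $\max_i\ell_i\ge\frac12(\ell_0+\frac1n\sum_{i\ge1}\ell_i)\ge-6\rho$. So these derivatives are polynomially bounded on $E$, and so is the gradient on the ball of radius $15\sqrt{2K}$. The function
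\begin{equation*}
    f(x):=4\eps f_K\bigl(\sqrt{2K}\,x/R\bigr)
\end{equation*}
therefore has the stated bounds on $B$, $L$ and $M$. Its off-diagonal part is zero if $K=1$, and has norm at most $1152K^2\eps/R^2\le\sigma$ otherwise. Since $Km/4\ge cN$, it remains to show that a method making $T\le Km/4$ calls to $f_K$ is likely to output a point satisfying the premise of \eqref{eq:closed}.

\emph{Choice of the blocks.} Regard the output as query number $T+1$, and extend the method arbitrarily to answers on which it is undefined. Run it with the same seed on each $f_k$. Suppose that $j_1,\dots,j_{k-1}$ have been fixed. The queries of the run on $f_{k-1}$ are $T+1$ random elements of $E$, so their $j$-th blocks tend to zero almost surely as $j\to\infty$. We can thus fix a new, non-random index $j_k$ such that, with probability at least $1-1/(100K)$, all these queries satisfy $\|x_{j_k}\|<\rho/\sqrt b$. Let $\mathcal{G}$ be the event that this holds for every $k$ and that all gates are regular. Then $\mathbb{P}[\mathcal{G}]\ge0.98$.

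\emph{Progress.} Put $\tau_0:=1$. For $k\ge1$, let $\tau_k$ be the number of the first query with $x_{j_k}\in\Gamma_k$ in the run on $f_k$, or $\infty$ if there is none. On $\mathcal{G}$, consider a query of the run on $f_{k-1}$ with number less than $\tau_{k-1}$. Near it, Lemma~\ref{lem:geom}(c,d) gives $\chi_{k-1}-\chi_k\le28\rho<\delta$ and $W_k=0$, so $f_k=f_{k-1}$ there. The two runs therefore make the same queries up to and including number $\tau_{k-1}$, and none of these opens gate $k$. Hence, on $\mathcal{G}$,
\begin{equation}\label{eq:order}
    \tau_k<\infty\quad\Longrightarrow\quad\tau_{k-1}<\tau_k.
\end{equation}

Call gate $k$ \emph{fast} if $\mathcal{G}$ holds, $\tau_k<\infty$ and $\tau_k<\tau_{k-1}+m$. By \eqref{eq:order}, a trivial gate is never fast. For a non-trivial gate, consider the procedure that knows the seed and the gates $1,\dots,k-1$. It simulates the run on $f_{k-1}$ until query $\tau_{k-1}$ is issued. It then answers $m$ queries, starting with that one, according to $f_k$, by asking for the derivatives of $\chi_k$ and $W_k$. Its initial information is independent of gate $k$, and on $\mathcal{G}$ it reproduces the run on $f_k$. By Lemma~\ref{lem:gate}, gate $k$ is fast with probability at most $1/4$.

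By Markov's inequality, at least $3K/4$ gates are fast with probability at most $1/3$. If $\mathcal{G}$ holds and fewer gates are fast, then $\tau_K<\infty$ would imply $\tau_K>1+Km/4\ge T+1$, which is impossible. So, with probability at least $0.98-1/3>1/2$, all gates are regular and $\tau_K=\infty$. By averaging, some fixed choice of regular gates has $\tau_K=\infty$ with probability at least $1/2$ over the seed. Now \eqref{eq:closed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper} via the Moreau envelope]
It suffices to reach accuracy $O(\eps)$ and then rescale $\eps$. Put
\begin{equation*}
    \theta:=\frac{c_0}{\sqrt\Lambda},\qquad\lambda:=\frac{\sigma+\eps/R^2}{\theta},\qquad K:=\left\lceil\sqrt{\lambda R^2/\eps}\right\rceil.
\end{equation*}
Then $32\le K=O(\Lambda^{1/4}N/b)$. If $C_1$ in \eqref{eq:Lambda} is large enough, then
\begin{equation}\label{eq:large}
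    2^\Lambda\ge2^{12}K^3\,(BR/\eps+15).
\end{equation}
For $w\in E$, let $F_w:=f/\lambda+\frac12\|\cdot-w\|^2$, and let $p=p(w)$ be its minimiser. The Moreau envelope $\psi(w):=\lambda F_w(p)$ is convex, has the $\lambda$-Lipschitz gradient $\lambda(w-p)$, and attains its minimum $f(x^*)$ at $x^*$. If $\|w\|\le R$, then $\|w-p\|\le\|w-x^*\|\le2R$ and $\|p\|\le3R$.

\emph{Approximate proximal points.} Let $\|w\|\le R$ and $R/K^3\le r\le R$. Starting from $w$, apply Algorithm~\ref{alg:round} repeatedly to $F_w$, with distance bounds $r'=2R,R,R/2,\dots$, and stop after the first round with $r'\le r$. Denote the result by $P(r)$. There are $O(\Lambda)$ rounds, and in each of them we estimate the gradients of $F_w$ to accuracy $\theta r'$.

A query within $6r'$ of $p$ has norm at most $15R$ and is within $14R$ of $w$. An accurate estimate there has norm at most $B/\lambda+15R\le2^{\Lambda-11}r'$, by \eqref{eq:large} and $r'\ge R/(2K^3)$. So, if all estimates are accurate, Lemma~\ref{lem:round} applies in every round and gives
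\begin{equation}\label{eq:prox}
    \|P(r)-p\|\le r/2,\qquad f(P(r))\le\lambda F_w(P(r))\le\psi(w)+\lambda r^2.
\end{equation}
With exact gradients, this costs $O(b\Lambda^3)$ calls.

With noise, we use the median of means \cite{ny,hs}. It estimates the mean of a Hilbert-space-valued vector of variance $V^2$ to accuracy $\alpha$, with failure probability $\varpi$, from $O((1+V^2/\alpha^2)\ln(2/\varpi))$ samples. Since $\ln b=O(\Lambda)$, a union bound with $\ln(1/\varpi)=O(\Lambda)$ makes \eqref{eq:prox} hold with probability at least $1-4^{-\Lambda}$. Summing over the rounds, the number of calls is
\begin{equation}\label{eq:cost}
    O\left(b\Lambda^4\left(1+\frac{\sigma_g^2}{\lambda^2r^2}\right)\right).
\end{equation}
The projection $\tilde P(r)$ of $P(r)$ onto the ball of radius $3R$ then satisfies $\E\|\tilde P(r)-p\|^2\le r^2/4+36R^24^{-\Lambda}\le r^2$.

\emph{Reducing the bias.} Put $m:=\lceil\frac12\log_2K\rceil$ and
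\begin{equation*}
    r_l^2:=\frac{4^{-l}\eps}{\lambda K(m+1)},\qquad l=0,\dots,m.
\end{equation*}
These radii lie in $[R/K^3,R]$, and $\lambda r_m\le\eps/R$. Let $P_l:=\tilde P(r_l)$. As in \cite{asi}, take independent Bernoulli variables $I_l$ with means $4^{-l}$, and set
\begin{equation*}
    \hat P:=P_0+\sum_{l=1}^m4^lI_l\,(P_l-P_{l-1}),
\end{equation*}
computing only those $P_l$ that are needed. Given all $P_l$, the mean of $\hat P$ is $P_m$ and its variance is at most $\sum_l4^l\|P_l-P_{l-1}\|^2$. Hence
\begin{equation*}
    \|\E\hat P-p\|\le r_m,\qquad\E\|\hat P-p\|^2\le9(m+1)r_0^2=\frac{9\eps}{\lambda K}.
\end{equation*}
The point $P_l$ is needed with probability at most $2\cdot4^{-l}$. By \eqref{eq:cost}, the expected cost of $\hat P$ is
\begin{equation}\label{eq:mlmc}
    O\left(b\Lambda^4\left(1+\frac{(m+1)^2K\sigma_g^2}{\lambda\eps}\right)\right).
\end{equation}

\emph{Outer loop.} Run $K$ steps of the method of Lemma~\ref{lem:acc} on $\psi$, with the gradient estimates $\lambda(w^k-\hat P)$. Then $\beta=\eps/R$ and $V^2=9\lambda\eps/K$, so $\E\psi(x^K)-f(x^*)\le9\eps$. Return the point $P(\sqrt{\eps/\lambda})$ computed for $w=x^K$. By \eqref{eq:prox}, its value is at most $\psi(x^K)+\eps$ with probability at least $1-4^{-\Lambda}$.

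Since $K^2\le4\lambda R^2/\eps$ and $m=O(\Lambda)$, \eqref{eq:mlmc} bounds the expected total number of calls by $O(\Lambda^6(N+b\sigma_g^2R^2/\eps^2))$. Stop the method if it uses more than ten times this bound. By Markov's inequality, it finishes with error at most $91\eps$ with probability at least $1-\frac1{10}-\frac1{10}-4^{-\Lambda}\ge\frac23$.

If $\sigma_g=0$, take $\hat P:=P_m$ instead. The method is then deterministic and makes $O(b\Lambda^3K)=O(\Lambda^4N)$ calls.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In view of Theorems~\ref{th:lower} and~\ref{th:upper}, only the classical bound $T\ge c\sigma_g^2R^2/\eps^2$ for $\sigma_g>0$ remains. Let $t$ be one coordinate of $x$. Consider $f_\pm(x):=2\eps(t\mp R)^2/R^2$, with Gaussian noise of variance $\sigma_g^2$ in that coordinate of the gradient. Both functions belong to the class, as we may assume $B\ge64\eps/R$. Their Hessians coincide, and their sets of $\eps$-minimisers are disjoint. Their gradients differ by $8\eps/R$, so the Kullback--Leibler divergence between the two transcripts is at most $32T\eps^2/(\sigma_g^2R^2)$. Success with probability $2/3$ on both requires total variation distance at least $1/3$, and Pinsker's inequality gives the claim.
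\end{proof}

\end{document}
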